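# The asymmetric VPN tree polytope: a short proof of the dimension and facet theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diarrassouba, Liguori and Mahjoub stated nine theorems on a polytope associated with the asymmetric VPN tree problem. The first gives the condition for full dimension, and the others describe facets when the core graph contains a cycle. We give a short, self-contained proof of all nine in their setting, namely a connected simple core graph and at least one client. The proof rests on the observation that the node upper bounds, the cut-set inequalities and the tree lower bound inequality all belong to one family, indexed by rooted partitions. An inequality of this family defines a facet exactly when every part induces a 2-edge-connected subgraph. Sufficiency takes one paragraph and necessity is one identity. The same paragraph yields the dimension, to which the remaining facets are reduced.

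*Keywords:* Asymmetric VPN tree, polytope, facet, partition inequality.

## 1 Introduction

In the hose model of Duffield *et al.* [6], each client of a virtual private network declares how much traffic it may send and receive. The *VPN tree problem* asks for a tree joining the clients, with enough bandwidth on its edges for every traffic pattern within these limits, such that the total bandwidth is minimum. The *asymmetric* problem (AVPNTP) is the case where the total sending and receiving limits differ. Gupta *et al.* [8] showed that it is NP-hard. They also reduced it to choosing a connected set of routers and assigning the clients to them.

Diarrassouba, Liguori and Mahjoub [4] built an integer program on this reduction. Their main result is a description of the dimension and of several classes of facets of its polytope [4, Theorems 3.1–3.9]. These theorems appear there without proofs. We know of no other published proof and have not been able to consult a longer version of [4], so we cannot offer a line-by-line comparison with an earlier argument.

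In this paper we prove all nine theorems, with every stated equivalence in both directions. The simplification is that the classes need not be studied one at a time. Three of them are the cases of one part, two parts and singleton parts of a *rooted partition inequality*. This larger family is closed under splitting a part, which makes the necessity of 2-edge-connectivity an identity. A single lemma proves sufficiency, and it also gives the dimension, the edge nonnegativity facets and the spanning tree facets. Two short arguments cover what is left. Only elementary graph theory and linear algebra are used.

The ingredients have a history. With all node variables equal to 1, our inequalities are the classical partition inequalities for connected spanning subgraphs, studied by Chopra [1] and by Grötschel and Monma [7]. The 2-edge-connectivity of the parts already occurs in the facet conditions in that setting. Partition inequalities were also used for Steiner trees by Chopra and Rao [2], and for connected subgraphs in edge variables by Didi Biha, Kerivin and Ng [5]. Leitner *et al.* [9] studied the related connected facility location polytope. Finding coefficients by comparing two tight solutions is the standard indirect method; see [3]. Our contribution is the use of rooted partitions to obtain the theorems of [4] together.

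Section 2 recalls the formulation, Section 3 states and proves the theorems, and Section 4 concludes.

We use the following notation. Graphs are finite and simple. For a node set $S$, $G[S]$ is the induced subgraph and $\delta(S)$ is the set of edges with exactly one end in $S$. We write $\delta(u)=\delta(\{u\})$, $z(F)=\sum_{e\in F}z_e$ and $y(S)=\sum_{i\in S}y_i$. A graph is *2-edge-connected* if it is connected and remains so after the deletion of any edge. In particular, a single node is 2-edge-connected.

## 2 AVPNTP formulation

Let $G=(V,E)$ be the *core graph*, whose nodes are the routers, and let $P\neq\emptyset$ be the set of clients. The 0/1 variables $y_i$ and $z_e$ select nodes and edges, and the 0/1 variable $x_{pi}$ assigns client $p$ to node $i$. The constraints of [4] are

$$x_{pi}\le y_i \qquad (p\in P,\ i\in V), \tag{1}$$

$$z_e\le y_i \qquad (i\in V,\ e\in\delta(i)), \tag{2}$$

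$$\sum_{i\in V}x_{pi}\ge 1 \qquad (p\in P), \tag{3}$$

$$z(\delta(S))\ge y_u+y_v-1 \qquad (S\subset V,\ u\in S,\ v\in V\setminus S). \tag{4}$$

A *solution* is a 0/1 vector satisfying (1)–(4). We denote the convex hull of the solutions by $Q(G)$. This is the polytope called $Q(H)$ in [4]. The objective function will play no role.

By (2), the vector $(y,z)$ describes a subgraph of $G$. This subgraph is nonempty by (1) and (3), and (4) says exactly that it is connected. Thus a solution consists of a nonempty connected subgraph, which we call its *core*, together with a nonempty set of core nodes for each client. We regard a single node, or a single edge with its two ends, as a core.

The core graph is implicitly connected in [4], where the costs involve the distance from each client to each router. This assumption is needed: by Corollary 3.3 below, the dimension theorem fails for a triangle together with an isolated node.

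## 3 Polyhedral analysis

Items (i)–(ix) below are Theorems 3.1–3.9 of [4], in that order.

**Theorem 3.1.** *Let $G$ be a connected simple graph and let $P\ne\emptyset$.*

*(i) $Q(G)$ is full-dimensional if and only if $G$ contains a cycle.*

*Suppose that $G$ contains a cycle. Then the following inequalities are valid for $Q(G)$, and:*

*(ii) $z_{uv}\ge0$ defines a facet if and only if $u$ and $v$ have degree at least 2 and some cycle avoids the edge $uv$.*

*(iii) $y_v\le1$ defines a facet if and only if $G$ is 2-edge-connected.*

*(iv) $x_{qu}\ge0$ defines a facet if and only if $u$ has degree at least 2.*

*(v) Inequalities (1), (2) and (3) define facets.*

*(vi) The cut-set inequality (4) defines a facet if and only if $G[S]$ and $G[V\setminus S]$ are 2-edge-connected.*

*(vii) The tree lower bound inequality $z(E)\ge y(V)-1$ defines a facet.*

*(viii) If $\delta(u)=\{e\}$ and $q\in P$, the degree-one assignment inequality $x_{qu}\ge y_u-z_e$ defines a facet.*

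*(ix) For every spanning tree $T=(V,E_T)$ of $G$, the inequality $z(E_T)\le y(V)-1$ defines a facet.*

We write inequalities as $f\ge0$, with $f$ a nonzero affine function. A solution is *tight* if $f$ vanishes on it. If $f$ does not involve $x$, tightness depends only on the core, and we speak of tight cores.

We use the usual facet test. For a full-dimensional polytope, a valid inequality $f\ge0$ defines a facet if and only if every affine function

$$g=\alpha^{\top}x+\beta^{\top}y+\gamma^{\top}z+\lambda$$

that vanishes on the tight solutions is a multiple of $f$. In applying this test, we may subtract a multiple of $f$ from $g$. Two remarks will be useful.

**(a)** If $f=f'+f''$, where $f'\ge0$ and $f''\ge0$ are valid and $f''$ is not a multiple of $f$, then $f$ fails the test. Indeed, $f''$ vanishes on the tight solutions.

**(b)** If $g$ vanishes on all solutions with a given core $K$ having at least two nodes, then $\alpha_{pi}=0$ for all $p\in P$ and $i\in V(K)$. To see this, assign every client to every node of $K$, and then drop the assignment $(p,i)$.

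### 3.1 Rooted partition inequalities

A *rooted partition* $\pi$ consists of a partition $V_1,\dots,V_k$ of $V$, with $k\ge1$, and a root $r_j\in V_j$ for each $j$. Let $G_j=G[V_j]$, and let $\delta(\pi)$ be the set of edges joining different parts. A core meeting $m$ parts has at least $m-1$ edges in $\delta(\pi)$ and at most $m$ roots. Hence

$$f_\pi:=z(\delta(\pi))-\sum_{j=1}^k y_{r_j}+1\ \ge\ 0 \tag{5}$$

is valid for $Q(G)$. For the partition into singletons, $f_\pi$ is

$$\mu:=z(E)-y(V)+1,$$

which equals 0 on a tree and 1 on a cycle.

In the next lemma and its corollary, $G$ need not be connected.

**Lemma 3.2.** *Suppose that $G$ has no isolated node and that every $G_j$ is 2-edge-connected. Then every affine function $g$ that vanishes on the solutions with $f_\pi=0$ is a multiple of $f_\pi$.*

*Proof.* After subtracting $\lambda f_\pi$, we may assume $\lambda=0$, and we show that $g=0$. The following cores are tight:

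1. every connected subgraph of a graph $G_j$ that contains $r_j$;
2. $G_j\cup G_l+e$, for every edge $e$ joining two different parts $V_j$ and $V_l$.

Every node lies on an edge, and every edge lies in one of these cores, so $\alpha=0$ by (b). For an edge $e$ of $G_j$, comparing the cores $G_j$ and $G_j-e$ gives $\gamma_e=0$. The core $\{r_j\}$ gives $\beta_{r_j}=0$. For any other $w\in V_j$, comparing an $r_j$–$w$ path in $G_j$ with the same path without $w$ gives $\beta_w=0$. The cores of the second kind now give $\gamma_e=0$ for $e\in\delta(\pi)$. ∎

**Corollary 3.3.** *$Q(G)$ is full-dimensional if and only if $G$ has no isolated node and contains a cycle.*

*Proof.* If $i$ is isolated, all solutions satisfy $x_{pi}=y_i$. If $G$ has no cycle, they all satisfy $\mu=0$. In the remaining case, apply Lemma 3.2 to the partition into singletons. An affine function vanishing on all solutions is then a multiple of $\mu$. Since $\mu=1$ on a cycle, it is the zero multiple. ∎

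This proves (i). From now on, $G$ is connected and contains a cycle. In particular, $|V|\ge3$.

**Theorem 3.4.** *If $G$ is connected and contains a cycle, then (5) defines a facet of $Q(G)$ if and only if every $G_j$ is 2-edge-connected.*

*Proof.* Sufficiency is Lemma 3.2. Suppose that $G_j$ is not 2-edge-connected. Then there is a nonempty set $W\subseteq V_j\setminus\{r_j\}$ such that the set $D$ of edges between $W$ and $V_j\setminus W$ has at most one element. Choose $w\in W$, taking an end of that edge if it exists. Obtain $\pi'$ from $\pi$ by splitting off $W$ as a new part with root $w$. Then

$$f_\pi=f_{\pi'}+\bigl(y_w-z(D)\bigr). \tag{6}$$

Both summands are nonnegative on $Q(G)$. The second is a nonzero function with constant term 0, so it is not a multiple of $f_\pi$. Now apply (a). ∎

*Proof of (iii), (vi) and (vii).* These are Theorem 3.4 for, respectively, the single part $V$ with root $v$, the parts $S$ and $V\setminus S$ with roots $u$ and $v$, and the partition into singletons. ∎

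### 3.2 Nonnegativity and spanning tree inequalities

*Proof of (ii).* The face $z_{uv}=0$ is a copy of $Q(G-uv)$, which has one coordinate fewer than $Q(G)$. So it is a facet exactly when $Q(G-uv)$ is full-dimensional. By Corollary 3.3, this is the stated condition. ∎

*Proof of (ix).* The nodes of a core, together with its edges in $E_T$, form a nonempty forest. This gives validity. Let $g$ vanish on the tight solutions. For $e\notin E_T$, the cores $T$ and $T+e$ are both tight, and using the same assignments on both gives $\gamma_e=0$. So $g$ involves only the variables of $Q(T)$. It vanishes on $Q(T)$, because every subtree of $T$ is tight. By Lemma 3.2, applied to $T$ with singleton parts, $g$ is a multiple of $z(E_T)-y(V)+1$. ∎

### 3.3 Assignment and linking inequalities

When $\alpha=0$, we write $g(K)$ for the value of $g$ on solutions with core $K$. For distinct edges $e,e'\in\delta(u)$, linearity then gives

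$$g(\{u\})+g(e\cup e')=g(e)+g(e'). \tag{7}$$

*Proof of (iv), (viii), and (v) for inequalities (1) and (3).* Inequality (viii) is valid, since $y_u-z_e=1$ only when the core is $\{u\}$, and then $x_{qu}=1$. If $\delta(u)=\{e\}$, the identity

$$x_{qu}=(x_{qu}-y_u+z_e)+(y_u-z_e)$$

and (a) give necessity in (iv).

It remains to show that each of the following four functions defines a facet. In the last row, $u$ is an arbitrary node. The set $X$ is used below.

| $f$ | condition | $X$ |
|---|---|---|
| $y_u-x_{qu}$ | none | $V$ |
| $x_{qu}$ | $u$ has degree at least 2 | $V\setminus\{u\}$ |
| $x_{qu}-y_u+z_e$ | $\delta(u)=\{e\}$ | $V\setminus\{u\}$ |
| $\sum_{i\in V}x_{qi}-1$ | none | $\{u\}$ |

Let $g$ vanish on the tight solutions. Since $f$ involves $x_{qu}$, we may assume $\alpha_{qu}=0$. Take the core $G$, assign $q$ to the nodes of $X$, and assign all other clients to all nodes. This solution is tight. As $|V|\ge3$, it remains a tight solution when any one of its assignments $(p,i)\ne(q,u)$ is dropped, so $\alpha_{pi}=0$ for each of these. In the first three rows, this gives $\alpha=0$. In the last row, moving $q$ from $u$ to $i$ also gives $\alpha_{qi}=\alpha_{qu}=0$, and again $\alpha=0$.

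Now take any core and assign $q$ to just one of its nodes, choosing $u$ if possible in the first row and avoiding $u$ if possible in the other rows. Assign the other clients arbitrarily. The resulting solution is tight, except for the core $\{u\}$ in the second row. In that case $u$ has two incident edges, and (7) gives $g(\{u\})=0$. Hence $g$ vanishes on all solutions, and $g=0$ by (i). ∎

*Proof of (v) for inequalities (2).* Let $f=y_u-z_e$ with $e\in\delta(u)$, and let $g$ vanish on the tight solutions. The core $G$ is tight, so $\alpha=0$ by (b). Since $f(\{u\})=1$, we may assume $g(\{u\})=0$.

All other single nodes are tight, as are $e$ and the edges outside $\delta(u)$. For $e'\in\delta(u)\setminus\{e\}$, the core $e\cup e'$ is tight, so $g(e')=0$ by (7). Thus $g$ vanishes on every single node and every single edge. The nodes force all entries of $\beta$ to equal $-\lambda$, and the edges then force all entries of $\gamma$ to equal $\lambda$. That is, $g=\lambda\mu$. Finally, $g(G)=0$ and $\mu(G)=|E|-|V|+1>0$, so $\lambda=0$. ∎

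This completes the proof of Theorem 3.1.

## 4 Conclusion

We have derived the nine polyhedral theorems of [4] from one lemma on rooted partitions, one splitting identity and a few direct comparisons of solutions. For a connected core graph with a cycle, Theorem 3.4 also extends the cut-set characterization from two parts to any number of parts.

Under the same assumption, identity (6) shows how to strengthen a cut-set inequality that does not define a facet. Split its parts until all of them are 2-edge-connected. The resulting inequality defines a facet and, together with (2) and $y\ge0$, implies the original one. We have not tested whether this strengthening improves the Branch-and-Cut algorithm of [4].
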